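\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\ddSP}{\textsc{dd-SP}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}
\title{Deepest-Descent Circuit Steps Are Hard to Approximate\\
for Almost Every Gaussian Constraint Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Borgwardt, Brand, Feldmann and Kouteck\'y showed that a deepest-descent circuit step (dd-step) of an $n$-dimensional linear program (LP) can be approximated within a factor of $n$, but not within $O(n^{1-\epsilon})$ unless $\mathsf P=\NP$. They asked for classes of LPs on which one can do better.

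We show that their lower bound needs no special constraint matrix. Fix $\epsilon>0$ and draw one $2n\times n$ Gaussian matrix for each $n$, rounded to $C_\epsilon\log n$ bits. Unless $\NP=\RP$, with probability one no polynomial-time algorithm $O(n^{1-\epsilon})$-approximates dd-steps for LPs with these matrices and worst-case objectives and right-hand sides. This holds even with a unique optimum, an interior starting point and no redundant inequalities. For $m=n+\lceil\kappa n^\beta\rceil$ inequalities, with $\kappa,\beta>0$ fixed, the bound becomes $h^{1-\epsilon}$ with $h=\min\{n,m-n+1\}$, while the ratio $h$ is attainable.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Consider a linear program $\min\{c^Tx : x\in P\}$ with a finite optimum, where $P=\{x\in\R^n \mid Bx\le d\}$ and $B\in\mathbb Q^{m\times n}$ has rank $n$. We write $b_i^T$ for the rows of $B$ and $B_I$ for the submatrix with row set $I$. Row $i$ \emph{vanishes} on $x$ if $b_i^Tx=0$. Circuit augmentation methods solve the LP by moving along the following directions.

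\begin{definition}
A vector $g\neq0$ is a \emph{circuit direction} if $Bg$ is support-minimal in $\{Bx\mid x\ne0\}$. Equivalently, the rows that vanish on $g$ have rank $n-1$. If there are also equations $Ax=b$, support-minimality is taken within $\ker A$.
\end{definition}

\begin{definition}
A \emph{circuit step} from $x^0\in P$ is a circuit direction $g$ with $x^0+g\in P$. Its \emph{improvement} is $-c^Tg$. A circuit step of largest improvement is a \emph{deepest-descent step} (dd-step), and its improvement is the \emph{dd-improvement}. A circuit step is \emph{$k$-approximate} if it achieves at least a $1/k$ fraction of the dd-improvement.
\end{definition}

Exact and approximate dd-steps reduce the optimality gap geometrically \cite{dhl,dks}, which motivates the following problem.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textsc{Deepest-Descent Step Problem} (\ddSP)\\[2pt]
\emph{Input:} $B$, $d$, $c$ and a point $x^0\in P$.\\
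\emph{Find:} A dd-step from $x^0$.}}
\end{center}

Borgwardt, Brand, Feldmann and Kouteck\'y \cite{bbfk} gave an $n$-approximation for \ddSP{} and proved that an $O(n^{1-\epsilon})$-approximation is $\NP$-hard. They also showed that the related $\NP$-hard problem OCNP, which asks whether an optimum is one circuit step away, is easy when the optimum is unique, and hence for almost every objective. They closed by asking on which classes of LPs \ddSP{} has better approximations.

Their hard instances are circulation problems. The gap there comes from the difference between short and long cycles, that is, from exact linear dependencies in the constraint matrix. A generic matrix has no such dependencies: any $n-1$ of its rows define a circuit, and all circuits have supports of the same size. One may therefore hope that \ddSP, like OCNP, becomes easier in general position. Does it?

\subsection{Our Contribution}
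Let $h=\min\{n,\,m-n+1\}$. As a benchmark, we record an upper bound that follows from known ideas.

\begin{theorem}\label{thm:upper}
\ddSP{} can be approximated within a factor of $h$ in polynomial time.
\end{theorem}

Our main result is that the exponent of $h$ cannot be lowered for almost any Gaussian matrix. Fix rational constants $\kappa,\beta>0$ and let $m=n+\lceil\kappa n^\beta\rceil$. The basic case is $m=2n$, where $h=n$. A \emph{precision} is a polynomially bounded integer function $L(n)$ that is computable in time polynomial in $n$. Let $\mathcal G_n$ be the distribution of an $m\times n$ matrix of independent standard normal entries, each rounded to the nearest multiple of $2^{-L(n)}$.

Call an instance of \ddSP{} \emph{clean} if the LP has a unique optimum, every inequality defines its own facet, and $x^0$ satisfies all inequalities strictly.

\begin{theorem}\label{thm:main}
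For all $\kappa,\beta$ as above and $\epsilon\in(0,1)$ there is a constant $C$ such that the following hold for every precision $L(n)\ge C\log n$, unless $\NP=\RP$.
\begin{enumerate}[(i)]
\item Let $\rho>0$ be constant. No polynomial-time algorithm has the following property for all large $n$: with probability at least $\rho$ over $B\sim\mathcal G_n$, it $O(h^{1-\epsilon})$-approximates \ddSP{} on all clean instances with matrix $B$.
\item Draw $B_n\sim\mathcal G_n$ for every $n$. With probability one, no polynomial-time algorithm $O(h^{1-\epsilon})$-approximates \ddSP{} on the clean instances whose matrix is one of $B_1,B_2,\dots$
\end{enumerate}
\end{theorem}

Only the matrix is random. The vectors $c$ and $d$ are worst-case and may depend on it, as is usual when one studies a class of constraint matrices. Theorem~\ref{thm:main} thus limits the possible answers to the question in \cite{bbfk}. Unless $\NP=\RP$, a class of matrices that admits a constant, logarithmic, or even $h^{0.99}$ ratio cannot have constant $\mathcal G_n$-measure in all large dimensions.

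The result also holds for LPs in standard form.

\begin{theorem}\label{thm:standard}
Theorem~\ref{thm:main} remains true for LPs over $\{s\in\R^m\mid As=b,\ s\ge0\}$, with a rounded Gaussian $(m-n)\times m$ matrix $A$ in the role of $B$.
\end{theorem}

The proof hides a graph $G$ in a matrix that is statistically indistinguishable from a Gaussian one. The objective pays up to one unit for each row of a large set $Z$ that does not vanish on the step. A circuit needs $n-1$ vanishing rows, so it can collect a large payment only if many other rows vanish in place of those in $Z$. We confine all good steps to a narrow cone around a low-dimensional subspace. Within that cone, many other rows can vanish together only if $G$ has a large independent set. The subspace is one of exponentially many candidates, which is why the graph leaves no trace in the distribution of the matrix.

\subsection{Connections to Previous Work}
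The closest work is \cite{bbfk}, which builds on the $\NP$-hardness of exact \ddSP{} proved by De Loera, Kafer and Sanit\`a \cite{dks}. Both reductions produce incidence matrices of graphs. Theorem~\ref{thm:main} reaches the same exponent as \cite{bbfk} on typical matrices. It uses the stronger assumption $\NP\ne\RP$, and it does not subsume the statement in \cite{bbfk} about totally unimodular matrices.

Several of our tools come from other areas. Sampling an almost uniformly distributed instance together with a hidden solution goes back to Impagliazzo and Naor \cite{in} and Ajtai \cite{ajtai}. Bogdanov, Rosen and Vafa \cite{brv} plant a near-kernel vector in a Gaussian matrix and bound the total variation distance by a second moment. We use the same method to plant a whole instance of an $\NP$-hard problem, whose solution the sampler does not know. Our planted rows are Gaussian outside a hidden subspace, and we bound their correlations in the spirit of Diakonikolas, Kane and Stewart \cite{dkst}. Step~2 of our construction is a form of orthogonal matching pursuit \cite{omp}. The use of vertex tuples is the usual graph product amplification (see \cite{bs}), and encoding independent sets by simultaneously satisfied equations is familiar from Amaldi and Kann \cite{ak}.

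We use two results as black boxes. Here $\alpha(G)$ is the independence number, and $\|\cdot\|$ is the Euclidean or spectral norm.

\begin{proposition}[H\aa stad \cite{hastad}, Zuckerman \cite{zuck}]\label{prop:is}
For every fixed integer $\ell\ge3$, it is $\NP$-hard to distinguish $N$-vertex graphs with $\alpha(G)\ge N^{1-1/\ell}$ from those with $\alpha(G)\le N^{1/\ell}$.
\end{proposition}

\begin{proposition}[Sankar, Spielman and Teng \cite{sst}]\label{prop:sst}
Let $\Gamma$ be the sum of a fixed $K\times K$ matrix and a matrix of independent standard normal entries. Then $\Pr[\|\Gamma^{-1}\|\ge x]\le2.35\sqrt K/x$ for all $x>0$.
\end{proposition}

\subsection{Related Work}
For background on circuits and circuit augmentation, see \cite{dhl,bv,env}. Hardness results for short circuit walks, as opposed to single steps, appear in \cite{dks,cs,bgkls,bns}. They all use specially constructed matrices. Outside linear programming, Gupte, Vafa and Vaikuntanathan \cite{gvv} derive hardness of sparse regression with Gaussian designs from lattice problems.

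\subsection{Outline}
Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Section~\ref{sec:hide} constructs the matrix and shows that it looks Gaussian. Section~\ref{sec:hard} analyzes its circuit steps and proves Theorems~\ref{thm:main} and~\ref{thm:standard}. Section~\ref{sec:open} lists open problems.

\section{$h$-Approximability of \ddSP}\label{sec:upper}
We use the minimum-ratio rule of Wallacher \cite{wal}, which McCormick and Shioura \cite{ms} extended to LPs; see also \cite{dknv}.

\begin{lemma}\label{lem:upper}
If $x^0$ is not optimal, an $(m-n+1)$-approximate dd-step can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $s=d-Bx^0$ and $\psi(g)=\sum_{i:s_i>0}\max\{b_i^Tg,0\}/s_i$. Minimize $c^Tg$ subject to $\psi(g)\le1$ and to $b_i^Tg\le0$ for all $i$ with $s_i=0$. This can be written as an LP. It has an optimum $g$, since each of its feasible points lies in $P-x^0$.

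At most $m-n+1$ rows do not vanish on a dd-step, and each contributes at most $1$ to $\psi$. A dd-step divided by $m-n+1$ is therefore feasible. So $-c^Tg$ is at least the dd-improvement divided by $m-n+1$.

In polynomial time, write $g=\sum_jg_j$ with circuit directions $g_j$ such that every nonzero entry of $Bg_j$ has the sign of the corresponding entry of $Bg$ \cite{bv}. Then $\sum_j\psi(g_j)=\psi(g)\le1$. A term with $\psi(g_j)=0$ is a recession direction of $P$, so it has $c^Tg_j\ge0$. Hence some $j$ with $\psi(g_j)>0$ satisfies $-c^Tg_j/\psi(g_j)\ge-c^Tg$. Return the circuit step $g_j/\psi(g_j)$.
\end{proof}

Together with the $n$-approximation of \cite[Theorem 1]{bbfk}, this gives Theorem~\ref{thm:upper}.

\section{Hiding a graph in a Gaussian matrix}\label{sec:hide}
Fix an integer $\ell\ge4$ with $(1-\epsilon)(\ell+6)<\ell-3$, and let $G$ be a graph on $\{1,\dots,N\}$. All estimates are for sufficiently large $N$. \emph{With high probability} (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$, uniformly in $G$. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

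\paragraph{Parameters}
Let $n$ be the least dimension for which $h\ge N^{\ell+6}$. Then $h\le2N^{\ell+6}$ and $m=N^{O(1)}$. Put
\[
p=N+1,\quad K=N^{\ell-1},\quad J=N^{\ell+4},\quad D_1=J+K+p,\quad D_0=ND_1 .
\]
Let $\mu$ be the expected maximum of the squares of $q$ independent standard normal variables. Since $\mu\to\infty$ as $q\to\infty$, we can fix a constant $q$ such that $N^\mu\ge m^{43}$. Put
\[
r=\lceil\mu\rceil\ge43,\qquad \Delta=m^{-r-13},\qquad\sigma=\Delta/m,\qquad\gamma=1/(10\ell).
\]

\paragraph{The forms}
We encode $G$ by a list $F$ of linear forms $f(t,y)=f_0t+\sum_{v=1}^Nf_vy_v$ of three kinds.
\begin{itemize}
\item \emph{Walls:} $-y_v-t$ and $y_v-(1+\gamma)t$ for each vertex $v$, and $y_v+y_{v'}-(1+\gamma)t$ for each edge $vv'$.
\item \emph{Pins:} $y_v$ and $t-y_v$ for each vertex $v$.
\item \emph{Tests:} $\sum_{j=1}^\ell(t-y_{v_j})$ for each tuple $(v_1,\dots,v_\ell)\in\{1,\dots,N\}^\ell$.
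\end{itemize}
Different tuples count as different tests, even if their forms agree. We have $|F|\le2N^\ell$. Each form gets its own row of the matrix, which we also call a wall, pin or test. Let $\pi_f=(m^{-7}f_0,m^{-2}f_1,\dots,m^{-2}f_N)^T\in\R^p$.

\paragraph{The matrix}
We build a matrix $B^\circ$ with rows $b_i^\circ$. To \emph{draw} a row means to append a fresh standard Gaussian vector in $\R^n$. Rows are never removed or reordered.
\begin{enumerate}
\item Draw $K+1$ rows, with index set $Z$, and let $a$ be their sum. Let $H=QB_Z^\circ$, where the $K$ rows of the fixed matrix $Q$ are an orthonormal basis of $\mathbf 1^\perp\subset\R^{K+1}$. Then $H$ is a standard Gaussian matrix independent of $a$. Moreover, $Hx=0$ if and only if all rows in $Z$ take the same value on $x$.

\item Draw $n-D_0$ rows and put them into a set $T$. Let $U_{D_0}$ be their kernel. For $D=D_0,D_0-1,\dots,D_1+1$, let $w_D$ be the unit vector in the direction of $\Pi_{U_D}a$, and draw $q$ rows. Add to $T$ the one, $b$, that maximizes $|b^Tw_D|$, and let $U_{D-1}=U_D\cap b^\perp$. Finally, let $U=U_{D_1}$.

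\item Draw $J$ pairs of rows. Choose $\omega\in\{0,1\}^J$ uniformly, and add to $T$ the member of each pair that $\omega$ selects. Now $|T|=n-K-p$, and almost surely
\[
E=\ker B_T^\circ\cap\ker H
\]
has dimension $p$. Apply Gram--Schmidt to the projections onto $E$ of $a$ and of $N$ auxiliary Gaussian vectors. This gives an orthonormal basis $X=(u_0,u_1,\dots,u_N)$ of $E$ with $u_0=\Pi_Ea/\|\Pi_Ea\|$.

\item For each $f\in F$, append the row $b_f^\circ=X\pi_f+g_f$, where the $g_f$ are independent standard Gaussian vectors in $E^\perp$.

\item So far there are $n+O(N^{\ell+5})\le m$ rows. Draw further rows until there are $m$. Let $R$ be the set of all rows outside $Z\cup T\cup F$.
\end{enumerate}
Let $\hat B$ arise from $B^\circ$ by adding $X\nu_f$ to each row $f\in F$, where the $\nu_f$ are independent and uniform in $[-\sigma,\sigma]^p$.

To a vector $x\in\R^n$ we assign the coordinates $t=u_0^Tx$ and $y_v=m^5u_v^Tx$. Then
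\begin{equation}\label{eq:form}
(b_f^\circ)^Tx=m^{-7}f(t,y)+g_f^Tx\qquad\text{for all }f\in F .
\end{equation}
So on $E$, the rows in $F$ are scaled copies of the forms. We first show that this cannot be detected.

\begin{lemma}\label{lem:tv}
The total variation distance between $\hat B$ and a standard Gaussian $m\times n$ matrix is $o(1)$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ consist of the rows outside $F$ and the auxiliary vectors. These are independent standard Gaussian vectors, and they are independent of $\omega$. Together, $\mathcal B$ and $\omega$ determine $E=E_\omega$ and $X=X_\omega$.

Let $\Lambda_f$ be the uniform density on the cube $\pi_f+[-\sigma,\sigma]^p$ divided by the standard Gaussian density on $\R^p$. Given $\mathcal B$, the rows of $\hat B_F$ have density
\[
\Lambda=\Ex_\omega\prod_{f\in F}\Lambda_f(X_\omega^Tb_f)
\]
with respect to independent standard Gaussian rows $b_f$. By the Cauchy--Schwarz inequality, the distance in question is at most $\frac12(\Ex\Lambda^2-1)^{1/2}$, where the expectation is over $\mathcal B$ and Gaussian $b_f$. With an independent copy $\omega'$ of $\omega$,
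\[
\Ex\Lambda^2=\Ex_{\mathcal B,\omega,\omega'}\prod_{f\in F}\iota_f,\qquad
\iota_f=\Ex_b\bigl[\Lambda_f(X_\omega^Tb)\,\Lambda_f(X_{\omega'}^Tb)\bigr].
\]

All points of the cubes have norm at most $1/m$. Hence $\Lambda_f\le(2/\sigma)^p$, and the Lebesgue integral of $\Lambda_f$ is at most $(2\pi)^{p/2}e^{1/(2m^2)}$. As $\Lambda_f(X_\omega^Tb)$ has mean $1$, we always have $\iota_f\le(2/\sigma)^p$.

Let $Y=X_\omega^TX_{\omega'}$ and let $s\le p$ be its squared Frobenius norm. If $s\le1/2$, the joint density of $(X_\omega^Tb,X_{\omega'}^Tb)$ is at most
\[
(2\pi)^{-p}\det(\mathrm{Id}-Y^TY)^{-1/2}\le(2\pi)^{-p}(1-s)^{-1/2}\le(2\pi)^{-p}e^{s},
\]
so $\iota_f\le e^{s+1/m^2}$. Using the previous bound when $s>1/2$, we obtain in both cases
\[
\prod_{f\in F}\iota_f\le\exp\bigl(|F|/m^2+\lambda s\bigr),\qquad\text{where }\lambda=2p|F|\ln(2/\sigma).
\]
It remains to prove $\Ex e^{\lambda s}\le1+o(1)$. Note that $\lambda p^2=O(N^{\ell+3}\log N)=o(J)$.

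Let $\delta$ be the Hamming distance between $\omega$ and $\omega'$. By Hoeffding's inequality, the case $\delta<J/4$ contributes at most $e^{\lambda p-J/8}=o(1)$.

Now fix $\omega,\omega'$ with $\delta\ge J/4$. Condition on Steps 1 and 2 and on the pairs where $\omega$ and $\omega'$ agree. The conditions that define both $E_\omega$ and $E_{\omega'}$ cut out a space of dimension $p+\delta$. Within it, $E_\omega$ and $E_{\omega'}$ are the kernels of two disjoint sets of $\delta$ fresh Gaussian rows. They are therefore independent uniformly random $p$-dimensional subspaces.

The number $s$ depends only on these subspaces, so we may compute it with uniformly random orthonormal bases. It is then a sum of $p^2$ terms, each distributed as $\vartheta^2$, where $\vartheta$ is a coordinate of a uniform unit vector in $\R^{p+\delta}$. The even moments of $\vartheta$ are at most those of a centered normal variable of variance $1/(p+\delta)$. By convexity of the exponential function,
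\[
\Ex e^{\lambda s}\le\Ex e^{\lambda p^2\vartheta^2}\le\bigl(1-8\lambda p^2/J\bigr)^{-1/2}=1+o(1).\qedhere
\]
\end{proof}

Next we collect the geometric properties of $B^\circ$. The first bound in (b) is the purpose of the greedy choice in Step~2.

\begin{lemma}\label{lem:typical}
W.h.p.\ the following hold.
\begin{enumerate}[(a)]
\item All rows of $B^\circ$, and hence all $g_f$, have norm at most $m/2$.
\item $\|\Pi_Ua\|\le m^{-20}$ and $\zeta:=\|\Pi_Ea\|/(K+1)\ge m^{-r}$.
\item $|u_0^Tb_i^\circ|\ge m^{-2}$ for all $i\in R$.
\item $\dist(x,\ker B_T^\circ)\le m\|B_T^\circ x\|$ and $\dist(x,E)\le m\|B_{T\cup Z}^\circ x\|$ for all $x\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a Gaussian tail bound. For the other parts, observe that the choice in round $D$ of Step 2 looks only at the components of the $q$ rows along $w_D$. Their components in $w_D^\perp$ remain independent standard Gaussian vectors.

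(b) The row chosen in round $D$ projects onto $U_D$ as $\xi w_D+z$. Here $\Ex\xi^2=\mu$, and $z$ is an independent standard Gaussian vector in a space of dimension $D-1$. Thus
\[
\|\Pi_{U_{D-1}}a\|^2=\|\Pi_{U_D}a\|^2\big/\bigl(1+\xi^2/\|z\|^2\bigr).
\]
The variables $\ln(1+\xi^2/\|z\|^2)$ of different rounds are independent. Since $\Ex\|z\|^{-2}=1/(D-3)$ and $\Ex\|z\|^{-4}=O(D^{-2})$, they have mean $\mu/D+O(D^{-2})$ and variance $O(D^{-2})$. By Chebyshev's inequality, their sum is w.h.p.\ $\mu\ln(D_0/D_1)+o(1)=\mu\ln N+o(1)$. Initially, $\|\Pi_{U_{D_0}}a\|^2/(K+1)$ is chi-squared with $D_0$ degrees of freedom. So w.h.p.
\[
\|\Pi_Ua\|^2=(1+o(1))(K+1)D_0N^{-\mu}\in[m^{-\mu},m^{-40}].
\]
Given $a$ and $U$, the space $E$ is a uniformly random $p$-dimensional subspace of $U$. Hence w.h.p.
\begin{equation}\label{eq:ratio}
\|\Pi_Ea\|^2/\|\Pi_Ua\|^2=(1+o(1))\,p/D_1\in[m^{-2},1/2].
\end{equation}
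This gives $\zeta\ge m^{-\mu/2-2}\ge m^{-r}$.

(c) Given $\omega$, a row of $R$ drawn in Step 3 or 5 is independent of $u_0$, so $u_0^Tb_i^\circ$ is standard normal. For a row rejected in round $D$ of Step 2, condition on everything except its component in $w_D^\perp$, which the construction never uses. Then $u_0^Tb_i^\circ$ is normal with variance $1-(w_D^Tu_0)^2$. Since $u_0\in E\subseteq U\subseteq U_D$,
\[
w_D^Tu_0=\|\Pi_Ea\|/\|\Pi_{U_D}a\|\le\|\Pi_Ea\|/\|\Pi_Ua\| .
\]
So the variance is at least $1/2$ whenever \eqref{eq:ratio} holds. For each row, the probability that \eqref{eq:ratio} holds and (c) fails is therefore $O(m^{-2})$. A union bound finishes this part.

(d) List the rows of $B_T^\circ$ in order, followed by those of $H$. Let $W_j$ be the matrix of the first $j$ rows and $W_j^+$ its pseudoinverse. Put $\varphi_j=1+\|W_j^+\|_{\mathrm{Fr}}^2$, using the Frobenius norm, and $\varphi_0=1$. Split the next row as $b'+b''$, with $b'$ in the row space of $W_j$ and $b''$ in its kernel, which has dimension $D=n-j$. Then
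\[
W_{j+1}^+=\Bigl(W_j^+-\frac{b''b'^TW_j^+}{\|b''\|^2}\ \Big|\ \frac{b''}{\|b''\|^2}\Bigr),\qquad
\varphi_{j+1}=\varphi_j+\frac{1+\|b'^TW_j^+\|^2}{\|b''\|^2}.
\]
Given $a$, $\omega$ and $W_j$, the vector $b'$ is standard Gaussian in the row space and independent of $b''$, and $\Ex\|b''\|^{-2}\le1/(D-3)$. This includes the greedily chosen rows, because $w_D$ lies in the kernel. Therefore $\Ex\varphi_{j+1}\le\frac{D-2}{D-3}\Ex\varphi_j$. The product telescopes to $\Ex\varphi_{n-p}\le(n-2)/(p-2)\le m$.

By Markov's inequality, w.h.p.\ all $n-p$ singular values of $W_{n-p}$ are at least $1/m$. The same bound then holds for its row submatrix $B_T^\circ$. Both claims follow, since $E=\ker W_{n-p}$ and $\|Hx\|\le\|B_Z^\circ x\|$.
\end{proof}

\section{$O(h^{1-\epsilon})$-Inapproximability of \ddSP{} for Gaussian matrices}\label{sec:hard}
In Lemmas~\ref{lem:cone} and~\ref{lem:no}, we assume that $B^\circ$ satisfies (a)--(d). Call an $m\times n$ matrix $B$ \emph{admissible} if $\|b_i-b_i^\circ\|\le\Delta$ for all $i$. This leaves room for the noise $\nu_f$ and for rounding.

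Let $M=m^{r+2}$ and $\tau=1/(mM)$. For an admissible $B$, take $x^0=0$ and define $c$ and $d$ by
\begin{equation}\label{eq:obj}
-c^Tx=\sum_{i\in Z}b_i^Tx+M\sum_{i\in T}b_i^Tx,\qquad
d_i=\begin{cases}1&\text{if }i\in Z,\\0&\text{if $i\in T$ or $i$ is a wall},\\M&\text{otherwise.}\end{cases}
\end{equation}
Let $P=\{x\mid Bx\le d\}$ and $P^+=\{x\mid Bx\le d+\tau\mathbf 1\}$. We prove the upper bound on circuit steps for $P^+$ and the lower bound for $P$. The margin between them will be used to make the instance clean.

\begin{lemma}\label{lem:cone}
Let $B$ be admissible. Let $x$ be a unit vector with $\|B_{T\cup Z}x\|\le m^{-18}$ and with $b_f^Tx\le m^{-18}$ for every wall $f$. Then no row of $R$ vanishes on $x$, at most $\alpha(G)^\ell$ tests vanish on $x$, and some pin $f$ has $b_f^Tx>0$.
\end{lemma}

\begin{proof}
By (d), $\dist(x,E)\le m(m^{-18}+m\Delta)\le2m^{-17}$. As $g_f\perp E$, (a) gives $|g_f^Tx|\le m^{-16}$. By \eqref{eq:form},
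\begin{equation}\label{eq:approx}
|m^7b_f^Tx-f(t,y)|\le2m^{-9}\qquad\text{for all }f\in F .
\end{equation}
In particular, every wall has $f(t,y)\le m^{-8}$.

Adding the two walls of a vertex gives $t\ge-m^{-8}$. Since $|t|\le1$, these walls also give $|y_v|\le2$. Hence
\[
\|x-tu_0\|\le2\sqrt N m^{-5}+2m^{-17}\le m^{-4}.
\]
So $|t|\ge1-m^{-4}$, and therefore $t\ge1/2$. For $i\in R$, (a) and (c) now yield $|b_i^Tx|\ge m^{-2}/2-m^{-3}-\Delta>0$.

As $m^{-8}\le\gamma t$, the walls imply $y_v\le(1+2\gamma)t$ for all vertices and $y_v+y_{v'}\le(1+2\gamma)t<4t/3$ for all edges. Thus $S=\{v\mid y_v>2t/3\}$ is an independent set. A test whose tuple has an entry outside $S$ has value at least $t/3-2\gamma\ell t\ge1/15$. By \eqref{eq:approx}, its row does not vanish. So at most $|S|^\ell\le\alpha(G)^\ell$ tests vanish.

Finally, one of the pins $y_1$ and $t-y_1$ is at least $1/4$, and its row is positive by \eqref{eq:approx}.
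\end{proof}

If $Bx\le0$ and $c^Tx\le0$, then $B_{T\cup Z}x=0$ by \eqref{eq:obj}. The last claim of Lemma~\ref{lem:cone} then forces $x=0$. In other words,
\begin{equation}\label{eq:rec}
c^Tx>0\quad\text{for all $x\neq0$ with }Bx\le0 .
\end{equation}
So $B$ has rank $n$, and the LP has a finite optimum for every feasible right-hand side.

\begin{lemma}\label{lem:no}
If $\alpha(G)\le N^{1/\ell}$ and $B$ is admissible, then every circuit step from $0$ in $P^+$ has improvement at most $N^2$.
\end{lemma}

\begin{proof}
Let $x\in P^+$ be a circuit step with $-c^Tx\ge2$. In \eqref{eq:obj}, each row of $Z$ contributes at most $3/2$, and each row of $T$ contributes at most $M\tau=1/m$. So the positive contributions sum to at most $m$. Since the total is positive, the absolute values of all contributions sum to at most $2m$. We conclude that
\[
\|B_{T\cup Z}x\|\le2m,\qquad\|B_Tx\|\le2m/M,\qquad\sum_{i\in Z}b_i^Tx\ge1 .
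\]

We claim that $x$ is very long. Since $\ker B_T^\circ\subseteq U$, (d) gives $\dist(x,U)\le m(2m/M+m\Delta\|x\|)$. Using (b) and $\|a\|\le m^2$, we get
\begin{align*}
1\le a^Tx+m\Delta\|x\|&\le\|\Pi_Ua\|\,\|x\|+\|a\|\dist(x,U)+m\Delta\|x\|\\
&\le2m^4/M+(m^{-20}+2m^4\Delta)\|x\| .
\end{align*}
Hence $\|x\|\ge m^{20}/2$, and Lemma~\ref{lem:cone} applies to $x/\|x\|$.

There are at most $4N+\binom N2$ walls and pins, and at most $N$ tests vanish on $x$. So at most $5N+\binom N2$ rows outside $T\cup Z$ vanish on $x$. On the other hand, at least $n-1$ rows vanish on a circuit direction, and $|T\cup Z|=n-N\le n-1$. Therefore at most $5N+\binom N2$ rows of $T\cup Z$ do not vanish. Each contributes at most $3/2$ to \eqref{eq:obj}, so $-c^Tx\le N^2$.
\end{proof}

\begin{lemma}\label{lem:yes}
If $\alpha(G)\ge N^{1-1/\ell}$, then w.h.p.\ every admissible $B$ has a circuit step from $0$ in $P$ with improvement at least $K/4$.
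\end{lemma}

\begin{proof}
Fix an independent set $S$ with $|S|^\ell\ge K$, and let $y^*$ be its indicator vector. The point $x^*=u_0+m^{-5}\sum_{v\in S}u_v\in E$ has coordinates $(t,y)=(1,y^*)$ and norm at most $3/2$.

Let $I$ consist of $T$, the $N$ pins that are zero at $(1,y^*)$, and $K$ fixed tests with tuples in $S^\ell$. Then $|I|=n-1$ and $B_I^\circ x^*=0$. Let $\Phi^\circ$ and $\Phi$ be the square matrices obtained by appending the row $u_0^T$ to $B_I^\circ$ and to $B_I$, respectively. We first show that w.h.p.
\begin{equation}\label{eq:cond}
\|x\|\le m^{10}\|\Phi^\circ x\|_\infty\qquad\text{for all }x\in\R^n .
\end{equation}

The form of each test $f\in I$ is a sum of $\ell$ pins from $I$. Subtract the rows of these pins from $b_f^\circ$, and call the result $g_f'$. The terms $X\pi$ cancel, so $g'_f$ is $g_f$ minus the Gaussian parts of these pins, and it lies in $E^\perp$.

Let $V=\ker B_T^\circ\cap E^\perp$, which has dimension $K$. Let $\Gamma:V\to\R^K$ map $x$ to the vector of all $(g_f')^Tx$. Condition on everything except the vectors $g_f$ of the tests in $I$. In an orthonormal basis of $V$, the map $\Gamma$ is then a fixed matrix plus a standard Gaussian one. By Proposition~\ref{prop:sst}, $\|\Gamma^{-1}\|\le m$ w.h.p. From now on we assume this bound and (a)--(d).

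Let $\|\Phi^\circ x\|_\infty\le1$. Write $x=x_E+x_V+x_T$ with $x_E\in E$, $x_V\in V$, and $x_T$ in the row space of $B_T^\circ$. We bound the three parts in turn.
\begin{itemize}
\item By (d), $\|x_T\|\le m^2$.
\item We have $|(g_f')^Tx|\le\ell+1$ and $\|g_f'\|\le(\ell+1)m$. So $|(g_f')^Tx_V|\le m^4$, whence $\|x_V\|\le\sqrt Km^5$ and $\|x_V+x_T\|\le m^6$.
\item By \eqref{eq:form} and (a), each pin in $I$ now has $|f(t,y)|\le m^7(1+m^7/2)$. As $|t|\le1$, we get $|y_v|\le m^{14}$, that is, $|u_v^Tx|\le m^9$ for every vertex $v$.
\end{itemize}
Altogether $\|x\|\le1+\sqrt Nm^9+m^6\le m^{10}$, which proves \eqref{eq:cond}.

Let $B$ be admissible. Since $m^{10}\Delta\le1/2$, \eqref{eq:cond} implies $\|x\|\le2m^{10}\|\Phi x\|_\infty$ for all $x$. So $\Phi$ is invertible, and the solution $z$ of $B_Iz=0$, $u_0^Tz=1$ is a circuit direction of $B$. From $\Phi(z-x^*)=(\Phi^\circ-\Phi)x^*$ we get $\|z-x^*\|\le4m^{10}\Delta$. Hence $\|z\|\le2$ and
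\[
|b_i^Tz-(b_i^\circ)^Tx^*|\le m^{12}\Delta=m^{-r-1}\qquad\text{for all }i .
\]

Since $x^*\in E$, every row of $B^\circ_Z$ takes the value $a^Tx^*/(K+1)=\zeta\ge m^{-r}$ on $x^*$. Since $S$ is independent, every wall of $B^\circ$ takes a value of at most $-\gamma m^{-7}$ on $x^*$.

Now evaluate $B$ on $z/(2\zeta)$. The rows in $Z$ take values in $[1/4,3/4]$, the rows in $T$ vanish, and the walls are negative. All other rows are at most $m/\zeta\le M$. So $z/(2\zeta)\in P$, and its improvement is at least $K/4$.
\end{proof}

We now combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $C$ such that $2^{-L}\le\Delta m^{-4}$ for large $n$. Given a graph $G$ from Proposition~\ref{prop:is}, construct $\hat B$ and round it to $B$. Then $B$ is admissible. By Lemma~\ref{lem:tv}, its distribution is within total variation distance $o(1)$ of $\mathcal G_n$.

\emph{Finite precision.}
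The reduction needs only $B$ and the index sets of $T$, $Z$ and the walls. They are obtained from polynomially many Gaussian and uniform samples by polynomially many arithmetic operations, square roots, comparisons and roundings. All projections are computed by Gram--Schmidt.

W.h.p.\ all intermediate values are polynomially bounded. W.h.p.\ every length by which we divide is at least $m^{-O(1)}$: it either dominates a chi variable or is at least $\|\Pi_Ea\|$. W.h.p.\ the comparisons in Step 2 have margin $m^{-O(1)}$, and, by Lemma~\ref{lem:tv}, no entry of $\hat B$ is within $2^{-L}m^{-3}$ of a rounding boundary. In that event, each operation enlarges errors by at most a polynomial factor. A computation with polynomially many bits therefore has the same output w.h.p.

\emph{Making the instance clean.}
By linear programming, compute
\[
d_i'=\tau+\max\{b_i^Tx\mid x\in P\},
\]
and let $P'=\{x\mid Bx\le d'\}$. Then $P\subseteq P'\subseteq P^+$, and $0$ is an interior point of $P'$.

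By Lemma~\ref{lem:tv} and Gaussian tail bounds, w.h.p.\ all rows of $\hat B$ have squared norm at least $n/2$ and pairwise inner products at most $n/4$. Then every admissible matrix satisfies $b_i^Tb_j<\|b_i\|^2$ for $i\ne j$. Let $x_i\in P$ attain the maximum in the definition of $d'_i$. The point $x_i+\tau b_i/\|b_i\|^2$ satisfies inequality $i$ of $P'$ with equality and all others strictly. So each inequality defines its own facet.

Finally, replace $c$ by $c+(\eta,\eta^2,\dots,\eta^n)^T$. The vertices, extreme rays and maximal circuit steps from $0$ of $P'$ all have polynomial encoding length. We can thus choose $\eta>0$ of polynomial encoding length such that \eqref{eq:rec} remains true, the optimum is unique, and the dd-improvement changes by at most $1$.

\emph{Part (i).}
W.h.p.\ the resulting instance is clean. By Lemmas~\ref{lem:typical}, \ref{lem:no} and~\ref{lem:yes}, its dd-improvement is w.h.p.\ at most $N^2+1$ if $\alpha(G)\le N^{1/\ell}$, and at least $N^{\ell-1}/4-1$ if $\alpha(G)\ge N^{1-1/\ell}$. The ratio of these bounds is $\Theta(N^{\ell-3})$. By the choice of $\ell$, it grows faster than $h^{1-\epsilon}=\Theta(N^{(1-\epsilon)(\ell+6)})$.

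Suppose that an algorithm as in (i) exists. Run it on the instance, with a polynomial time limit. Accept if it returns a circuit step with improvement greater than $N^2+1$; this can be checked by linear algebra. Graphs with small $\alpha(G)$ are accepted with probability $o(1)$. Graphs with large $\alpha(G)$ are accepted with probability at least $\rho-o(1)$, because $B$ is within distance $o(1)$ of $\mathcal G_n$. Repetition gives $\NP\subseteq\mathsf{BPP}$, which implies $\NP=\RP$ \cite{ko}.

\emph{Part (ii).}
There are countably many pairs consisting of an algorithm with a polynomial time limit and an integer constant for the $O$-notation. Suppose that, with positive probability, some pair works for all of $B_1,B_2,\dots$ Then one fixed pair does so with some probability $\rho>0$. For each $n$, this pair works for $B_n$ with probability at least $\rho$, contrary to (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
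Suppose that $\ker A=\im B$. Then $x\mapsto d-Bx$ is an affine bijection from $\{x\mid Bx\le d\}$ to $\{s\mid As=Ad,\ s\ge0\}$ that preserves circuit steps. With an objective $w$ satisfying $B^Tw=-c$, it also preserves improvements and cleanness. So it suffices to sample a matrix $A$, within distance $o(1)$ of a rounded Gaussian one, together with a rational matrix $B$ that w.h.p.\ is admissible and satisfies $\im B=\ker A$.

Apply Gram--Schmidt to the rows of a fresh standard Gaussian $(m-n)\times m$ matrix. This writes it as a triangular matrix times an independent, uniformly random matrix with orthonormal rows. Replace the second factor by a uniformly random orthonormal basis of $(\im\hat B)^\perp$, and call the product $\hat A$. Then $\hat A\hat B=0$. If $\hat B$ were standard Gaussian, $\hat A$ would be too. By Lemma~\ref{lem:tv}, $\hat A$ is within distance $o(1)$ of a standard Gaussian matrix.

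Consequently, w.h.p.\ $\|\hat A\|,\|\hat B\|\le m/2$. Applying Proposition~\ref{prop:sst} to a square submatrix shows that w.h.p.\ all $m-n$ singular values of $\hat A$ are at least $1/m$.

Round $\hat A$ to $A$ and $\hat B$ to $\tilde B$; finite precision is handled as before. Each matrix moves by at most $m2^{-L}$ in norm. So $A$ has full row rank, $\|A^+\|\le2m$, and $\|A\tilde B\|\le2m^22^{-L}$. Let $B=\tilde B-A^+A\tilde B$. This matrix is rational and satisfies $AB=0$. Moreover $\|B-\tilde B\|\le4m^32^{-L}\le4\Delta/m$, so $B$ is admissible. By \eqref{eq:rec} it has rank $n$, and hence $\im B=\ker A$.
\end{proof}

\section{Open Problems}\label{sec:open}
Two questions remain. First, we need entries with a logarithmic number of bits, since Step 4 prescribes inner products up to an inverse polynomial error. Does Theorem~\ref{thm:main} hold for uniformly random $\pm1$ matrices? Second, our objective and right-hand side both depend on the matrix, through the hidden set $T$. What approximation ratio is possible for a Gaussian matrix if the objective is chosen independently of it, while the right-hand side and the starting point remain worst-case?

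\end{document}
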